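# A DIRECT PROOF OF THE MAXIMUM PRINCIPLE FOR IMPULSIVE CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the maximum principle of Silva and Vinter for control systems driven by a conventional control and a nonnegative scalar measure. Their hypotheses are retained. The drift is measurable in time and Lipschitz in the state with an integrable constant, the coefficient of the measure is continuous and Lipschitz in the state, and the control constraint is a time-dependent Borel set. We compare the reference measure only with measures having bounded density with respect to it plus Lebesgue measure. One fixed change of time turns all these into conventional controls, and the necessary conditions are read off from the ordinary nonsmooth maximum principle, with no approximation of measures. Both minimizers and boundary points of reachable sets are treated, and the costate inclusion is obtained in a sharper form.

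**Key words.** impulsive control, maximum principle, change of time, nonsmooth analysis

**AMS subject classifications.** 49N25, 49K15, 49J52

## 1. Introduction

This paper concerns necessary conditions for the problem

$$
(P)\quad\begin{cases}
\text{Minimize } h(x(0),x(1))\\
\text{subject to } dx(t)=f(t,x(t),u(t))\,dt+g(t,x(t))\,\mu(dt),\quad t\in[0,1],\\
(x(0),x(1))\in C,\qquad u(t)\in U_t\ \text{ a.e.},\qquad \mu\ge 0 .
\end{cases}
$$

The state $x$ takes values in $\mathbb R^n$ and has bounded variation. The control $u$ is a measurable $\mathbb R^m$-valued function, $U_t$ is the section at $t$ of a set $U\subset[0,1]\times\mathbb R^m$, and $\mu$ is a finite scalar Borel measure. The dynamic equation is understood in the *robust* sense: at an atom $t$ of $\mu$, the state follows the flow of $g(t,\cdot)$ for a duration $\mu(\{t\})$.

The classical treatment of such problems goes back to Rishel [10] and Warga [14]; see also [1], [3], [8]. Each measure $\mu$ is given its own clock $s=t+\mu([0,t])$, in which the dynamics become an ordinary differential equation. Since the clock depends on the control, $t$ becomes a state variable. The data must then be regular in $t$, and $U_t$ must be constant.

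Silva and Vinter [12] removed these restrictions by an approximation argument. They replace the reference measure by absolutely continuous measures, apply Ekeland's principle, and pass to the limit in the resulting optimality conditions. The limit requires the convergence theory of graph completions [3] and a closure theorem for measure-driven differential inclusions [11]. Limits of conventional problems are also the basis of Pereira and Silva's treatment of vector measures [9]. Fusco and Motta [6], who study delay systems with $g$ independent of the state, likewise use approximation, citing the same drawbacks of the change of time.

Our observation is that these drawbacks come from letting the clock vary, and that it need not vary. Let $\bar\mu$ be the reference measure and $\ell$ Lebesgue measure. It suffices to compare $\bar\mu$ with the measures $\mu$ satisfying

$$\tfrac12\bar\mu\le\mu\le 2(\ell+\bar\mu),$$

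and all of them can be run on the clock of $\bar\mu$. The original time is then a *known function* $t=\theta(s)$, and the dynamics read

$$\dot y(s)=\dot\theta(s)f(\theta(s),y(s),v(s))+w(s)\,g(\theta(s),y(s)),$$

with conventional controls $v(s)\in U_{\theta(s)}$ and $w(s)$. This is an ordinary control system on a fixed interval, measurable in $s$. Maximizing its Hamiltonian in $v$ gives the usual maximum condition. Maximizing in $w$ gives all the sign conditions on the switching function, including those along jumps. The comparison measures have no new atoms, but nothing is lost, because the switching function is continuous in $s$.

In this way we prove both theorems of [12], under the hypotheses (H1)–(H4) of that paper, which are recalled in section 4. The theorem on minimizers follows from one application of the conventional maximum principle. The theorem on boundary points follows from one application of its boundary form. That form is a standard fact about ordinary systems, and we derive it in section 6 for completeness. No result from the impulsive control literature is assumed.

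The change of variables is the one of [10], [14], [3], and its description by densities can be found in [7]. For a measure run on its own clock, the correspondence with robust solutions is due to Silva and Vinter [11]. We prove from the definitions the variant that we need. The idea of making variations on a time scale attached to the reference process recalls the $v$-change of time of Dubovitskii and Milyutin [4]. We have not found the fixed-clock argument for (P) in the literature.

The following notation is used. $\mathcal L$ and $\mathcal B$ are the Lebesgue and Borel $\sigma$-fields, and an unqualified "a.e." refers to Lebesgue measure. $AC$ stands for absolutely continuous. $BV^+$ is the space of vector functions of bounded variation on $[0,1]$ that are right continuous on $(0,1)$. One-sided limits are written $x(t^\pm)$, with $x(0^-):=x(0)$ and $x(1^+):=x(1)$.

$N_C$ is the limiting normal cone and $\partial$ the limiting subdifferential. We use these standard facts [2], [13] about locally Lipschitz functions $\varphi,\varphi'$.

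- $\partial(\varphi+\varphi')\subset\partial\varphi+\partial\varphi'$, and $\partial\varphi$, $\operatorname{co}\partial\varphi$ and $N_C$ (for closed $C$) have closed graphs.
- $\operatorname{co}\partial\varphi(x)$ is nonempty, compact and convex, and is bounded by the Lipschitz constant. Its support function is
$$e\mapsto\limsup_{x'\to x,\ \tau\downarrow0}\tau^{-1}[\varphi(x'+\tau e)-\varphi(x')].$$

For a vector function $G$ we put $p\cdot\operatorname{co}\partial_xG:=\operatorname{co}\partial_x(p\cdot G)$. This is the product of $p$ with Clarke's generalized Jacobian [2, Theorem 2.6.6].

## 2. A fixed change of variables

Fix a finite Borel measure $\bar\mu\ge0$ on $[0,1]$, and let $A$ be its countable set of atoms. Put $\nu:=\ell+\bar\mu$, $S:=\nu([0,1])$, and

$$s_t^-:=\nu([0,t)),\qquad s_t^+:=\nu([0,t]),\qquad I_t:=[s_t^-,s_t^+].$$

The interval $I_t$ has length $\bar\mu(\{t\})$. If $t<t'$, then $s_{t'}^--s_t^+\ge t'-t$. Each $s\in[0,S]$ belongs to $I_t$ for the least $t$ with $s_t^+\ge s$. Thus the intervals $I_t$ partition $[0,S]$, and

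$$\theta(s):=t\quad\text{for } s\in I_t$$

defines a nondecreasing Lipschitz function. Set $J:=\theta^{-1}(A)$, $\eta(0):=0$, and $\eta(t):=s_t^+$ for $t>0$. Then $\eta(1)=S$, $\theta(\eta(t))=t$ for all $t$, and $\eta(\theta(s))=s$ for $s\notin J$.

For a bounded Borel function $w\ge0$ on $[0,S]$, let $\mu_w$ be the image of $w(s)\,ds$ under $\theta$. Thus

$$\int_E\phi\,d\mu_w=\int_{\theta^{-1}(E)}\phi(\theta(s))\,w(s)\,ds\tag{2.1}$$

for Borel sets $E$ and Borel functions $\phi$, whenever either integral converges absolutely. Since $\theta^{-1}([0,t])=[0,s_t^+]$, the choice $w\equiv1$ gives $\nu$.

Let $a:[0,1]\to[0,1]$ be a Borel density of $\ell$ with respect to $\nu$. It necessarily vanishes on $A$. Put $w_0:=a\circ\theta$ and $\bar w:=1-w_0$. By (2.1) with $w\equiv1$,

$$\mu_{w_0}=\ell,\qquad \mu_{\bar w}=\bar\mu,\qquad (w_0,\bar w)=(0,1)\ \text{ on } J.\tag{2.2}$$

**Lemma 2.1.** *If a property holds for a.e. $s$ such that $w(s)>0$, then it holds at $s=\eta(t)$ for $\mu_w$-a.e. $t\notin A$.*

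*Proof.* The property holds outside a Borel set $Z$ with $\int_Zw\,ds=0$, and $\theta^{-1}(\eta^{-1}(Z)\setminus A)\subset Z$. ∎

## 3. Robust solutions

Let $F_1,F_2$ be multifunctions from $[0,1]\times\mathbb R^n$ to $\mathbb R^n$, with $n$ arbitrary. We recall from [12] the meaning of

$$dx(t)\in F_1(t,x(t))\,dt+F_2(t,x(t))\,\mu(dt).\tag{3.1}$$

Put $\tilde F_2(t,x;0):=F_2(t,x)$ and, for $r>0$,

$$\tilde F_2(t,x;r):=\{r^{-1}[\xi(1)-\xi(0)]:\ \xi\in AC([0,1]),\ \xi(0)=x,\ \dot\xi\in rF_2(t,\xi)\text{ a.e.}\}.$$

**Definition 3.1.** A function $x\in BV^+$ is a *robust solution* of (3.1) if

$$x(t)=x(0)+\int_0^t\phi_1\,d\ell+\int_{[0,t]}\phi_2\,d\mu\qquad\forall\,t\in(0,1]\tag{3.2}$$

for some $\phi_1\in L^1(\ell)$ and $\phi_2\in L^1(\mu)$ such that

$$\phi_1(t)\in F_1(t,x(t))\ \text{ a.e.},\qquad \phi_2(t)\in\tilde F_2(t,x(t^-);\mu(\{t\}))\ \ \mu\text{-a.e.}$$

The next result will be applied twice, to comparison trajectories and to the state–costate pair. Note that $\theta$ is the clock of $\bar\mu$, while the driving measure is $\mu_w$.

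**Proposition 3.2.** *Let $w$ be a Borel function with $\bar w/2\le w\le2$. Let $z\in AC([0,S])$, and let $\zeta_1,\zeta_2$ be Borel functions, with $\zeta_2$ bounded, such that*

$$\dot z=w_0\zeta_1+w\zeta_2,\qquad \zeta_2\in F_2(\theta,z)\quad\text{a.e.},\qquad \zeta_1\in F_1(\theta,z)\quad\text{a.e. outside } J.$$

*Then $x:=z\circ\eta$ is a robust solution of (3.1) with $\mu=\mu_w$, and $x(t^\pm)=z(s_t^\pm)$ for all $t$.*

*Proof.* The formula for $x(t^\pm)$ follows from the continuity of $z$. Since $w\ge1/2$ on $J$, the number $r_t:=\mu_w(\{t\})=\int_{I_t}w\,ds$ is positive exactly when $t\in A$. Define

$$\phi_1:=\zeta_1\circ\eta,\qquad \phi_2(t):=\begin{cases}\zeta_2(\eta(t)),&t\notin A,\\ r_t^{-1}\int_{I_t}w\zeta_2\,ds,&t\in A.\end{cases}$$

The function $w_0(\phi_1\circ\theta)$ equals $w_0\zeta_1=\dot z-w\zeta_2$, so it is integrable. The bounded function $w(\phi_2\circ\theta)$ equals $w\zeta_2$ outside $J$, and the two have the same integral over each $I_t$. Integrating $\dot z$ over $[0,s_t^+]$ and using (2.1) and (2.2), we obtain (3.2). In particular $x\in BV^+$.

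For $t\notin A$ we have $x(t^-)=x(t)$. So Lemma 2.1, applied to $w_0$ and to $w$, gives the required inclusions outside $A$.

For $t\in A$, the map $\sigma(s):=r_t^{-1}\int_{s_t^-}^sw$ is a bi-Lipschitz bijection of $I_t$ onto $[0,1]$. As $w_0=0$ on $I_t$, the Lipschitz arc $\xi:=z\circ\sigma^{-1}$ satisfies

$$\dot\xi\in r_tF_2(t,\xi)\ \text{ a.e.},\qquad \xi(0)=x(t^-),\qquad \xi(1)-\xi(0)=r_t\phi_2(t).$$

Hence $\phi_2(t)\in\tilde F_2(t,x(t^-);r_t)$. ∎

## 4. The maximum principle

A *process* is a triple $(x,u,\mu)$ in which $u$ is measurable, $u(t)\in U_t$ a.e., $\mu\ge0$ is a finite Borel measure, and $x$ is a robust solution of (3.1) with $F_1=\{f(t,x,u(t))\}$ and $F_2=\{g(t,x)\}$. The hypotheses are as follows.

- **(H1)** For some $K_f\in L^1$, the map $f(t,\cdot,u)$ is Lipschitz on $\mathbb R^n$ with constant $K_f(t)$, for all $t$ and $u$.
- **(H2)** For each $x$, the map $f(\cdot,x,\cdot)$ is $\mathcal L\times\mathcal B$ measurable.
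- **(H3)** $g$ is continuous, and $g(t,\cdot)$ is Lipschitz on $\mathbb R^n$ with a constant $K_g$ independent of $t$.
- **(H4)** $U$ is a Borel set.

We call $p\in BV^+$ a *costate* for a process $(\bar x,\bar u,\bar\mu)$ if it satisfies the following four conditions.

**(a)** $(\bar x,p)$ is a robust solution of

$$d\begin{bmatrix}x\\p\end{bmatrix}\in\begin{bmatrix}f(t,x,\bar u(t))\\-p\cdot\operatorname{co}\partial_xf(t,x,\bar u(t))\end{bmatrix}dt+\begin{bmatrix}g(t,x)\\-p\cdot\operatorname{co}\partial_xg(t,x)\end{bmatrix}\bar\mu(dt).$$

**(b)** $p(t)\cdot f(t,\bar x(t),\bar u(t))=\max_{u\in U_t}p(t)\cdot f(t,\bar x(t),u)$ a.e.

**(c)** $p(t)\cdot g(t,\bar x(t))\le0$ for all $t\in[0,1]$, with equality $\bar\mu$-a.e.

**(d)** For each atom $t$ of $\bar\mu$ there is an arc $(\xi_t,\alpha_t)\in AC([0,1])$, running from $(\bar x(t^-),p(t^-))$ to $(\bar x(t^+),p(t^+))$, such that

$$\begin{bmatrix}\dot\xi_t\\\dot\alpha_t\end{bmatrix}\in\bar\mu(\{t\})\begin{bmatrix}g(t,\xi_t)\\-\alpha_t\cdot\operatorname{co}\partial_xg(t,\xi_t)\end{bmatrix}\ \text{a.e.},\qquad \alpha_t\cdot g(t,\xi_t)=0\ \text{ on }[0,1].$$

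Given a closed set $D\subset\mathbb R^n$ and a locally Lipschitz map $\psi:\mathbb R^n\to\mathbb R^k$, let $\mathcal R_{\psi,D}$ be the set of values $\psi(x(1))$ over all processes with $x(0)\in D$.

**Theorem 4.1.** *Assume (H1)–(H4). Let $(\bar x,\bar u,\bar\mu)$ be a process such that $\bar x(0)\in D$ and $\psi(\bar x(1))$ lies on the boundary of $\mathcal R_{\psi,D}$. Then there are a costate $p$ and a unit vector $d\in\mathbb R^k$ with*

$$p(0)\in N_D(\bar x(0)),\qquad -p(1)\in\partial(d\cdot\psi)(\bar x(1)).$$

**Theorem 4.2.** *Assume (H1)–(H4), and let $h$ be locally Lipschitz and $C$ closed. If the process $(\bar x,\bar u,\bar\mu)$ solves (P), then there are a costate $p$ and a number $\lambda\ge0$ with $\|p\|_{L^\infty}+\lambda>0$ and*

$$(p(0),-p(1))\in N_C(\bar x(0),\bar x(1))+\lambda\,\partial h(\bar x(0),\bar x(1)).$$

These statements contain Theorems 4.1 and 4.2 of [12]. In that paper, (d) is asserted with $\alpha_t\cdot g\ge0$ in place of equality. Also, $\operatorname{co}\partial_xg(t,x)$ is replaced there by the set of limits of elements of $\operatorname{co}\partial_xg(t_i,x_i)$ as $(t_i,x_i)\to(t,x)$, an enlargement made for the sake of the closure theorem. The enlargement can be strict. For $g(t,x)=t\sin(x/t)$, $g(0,x)=0$, it gives $[-1,1]$ at $t=0$, whereas $\operatorname{co}\partial_xg(0,x)=\{0\}$.

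The terminal condition of Theorem 4.1 is written in [12] with the symbol $d\cdot\partial\psi$, which we read as $\partial(d\cdot\psi)$. This implies the condition formed with the generalized Jacobian of $\psi$. For scalar $\psi$ the symbol cannot mean $d$ times the limiting subdifferential, as the example $f=g=0$, $D=\mathbb R$, $\psi(x)=-|x|$, $\bar x=0$ shows.

## 5. Proof of Theorems 4.1 and 4.2

We first state the conventional maximum principle. Consider the system

$$\dot y(s)=\Phi(s,y(s),c(s)),\qquad c(s)\in\Omega_s\qquad\text{a.e. } s\in[0,S].\tag{5.1}$$

Here $\Phi$ is a Borel function, $\Omega$ is a Borel set, and for $c\in\Omega_s$ the map $\Phi(s,\cdot,c)$ is Lipschitz with constant $K(s)$, where $K\in L^1$. A process for (5.1) is a solution pair $(y,c)$ with $y\in AC$ and $c$ measurable. An *adjoint arc* for a process $(\bar y,\bar c)$ is a function $q\in AC$ such that, a.e.,

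$$-\dot q\in q\cdot\operatorname{co}\partial_y\Phi(s,\bar y,\bar c),\tag{5.2}$$

$$q\cdot\Phi(s,\bar y,\bar c)=\max_{c\in\Omega_s}q\cdot\Phi(s,\bar y,c).\tag{5.3}$$

**Proposition 5.1.** *Let $h,\psi$ be locally Lipschitz and $C,D$ closed.*

(i) *If $(\bar y,\bar c)$ minimizes $h(y(0),y(S))$ over processes for (5.1) with $(y(0),y(S))\in C$, then there are an adjoint arc $q$ and $\lambda\ge0$, not both zero, with*
$$(q(0),-q(S))\in N_C(\bar y(0),\bar y(S))+\lambda\,\partial h(\bar y(0),\bar y(S)).$$

(ii) *Let $R$ be the set of values $\psi(y(S))$ over processes for (5.1) with $y(0)\in D$. If $(\bar y,\bar c)$ is such a process and $\psi(\bar y(S))$ is not interior to $R$, then there are an adjoint arc $q$ and a unit vector $d$ with*
$$q(0)\in N_D(\bar y(0)),\qquad -q(S)\in\partial(d\cdot\psi)(\bar y(S)).$$

Part (i) is a special case of [13, Theorem 6.2.1]. Part (ii) is Clarke's theorem [2, Theorem 5.1.2] with the endpoint conditions in limiting form; see section 6.

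Now let $(\bar x,\bar u,\bar\mu)$ be the process in either theorem, and use the notation of section 2.

We may assume that $f$, $K_f$ and $\bar u$ are Borel and that $\bar u(t)\in U_t$ for every $t$. Indeed, an $\mathcal L\times\mathcal B$ measurable function becomes Borel once a null set of times is discarded. Choose one Borel null set of times outside which $K_f$, $\bar u$ and all the maps $f(\cdot,x,\cdot)$, $x\in\mathbb Q^n$, are Borel and $\bar u(t)\in U_t$. On that set redefine $f,K_f,\bar u$ to be $0$ and $U_t$ to be $\{0\}$. Then $f$ is Borel by continuity in $x$, and neither the state trajectories nor conditions (a)–(d) are affected.

We apply Proposition 5.1 with $c=(v,w)$ and

$$\Phi(s,y,v,w):=w_0(s)f(\theta(s),y,v)+w\,g(\theta(s),y),\qquad \Omega_s:=U_{\theta(s)}\times[\bar w(s)/2,\,2].$$

These data are Borel. The Lipschitz constant $K:=w_0(K_f\circ\theta)+2K_g$ is integrable by (2.1) and (2.2). The reference control is $\bar c:=(\bar v,\bar w)$, where $\bar v:=\bar u\circ\theta$. It satisfies $\bar c(s)\in\Omega_s$ for every $s$.

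*Step 1. There is a process $(\bar y,\bar c)$ for (5.1) with $\bar y\circ\eta=\bar x$.*

Take $\phi_1,\phi_2$ as in Definition 3.1. We may suppose that $\phi_1=f(\cdot,\bar x,\bar u)$ everywhere and that $\phi_2=g(\cdot,\bar x)$ outside $A$. For $t\in A$, the definition supplies an arc $\xi_t$ with

$$\dot\xi_t=\bar\mu(\{t\})g(t,\xi_t),\qquad \xi_t(0)=\bar x(t^-),\qquad \xi_t(1)-\xi_t(0)=\bar\mu(\{t\})\phi_2(t).$$

By (3.2), $\xi_t(1)=\bar x(t^+)$. Define

$$\bar y(s):=\begin{cases}\bar x(\theta(s)),&s\notin J,\\ \xi_t\big((s-s_t^-)/\bar\mu(\{t\})\big),&s\in I_t,\ t\in A.\end{cases}$$

Then $\bar y$ is Borel and $\bar y\circ\eta=\bar x$. Moreover $\bar y$ is bounded, by (H3), Gronwall's lemma and the boundedness of $\bar x$.

Put $\zeta:=\Phi(\cdot,\bar y,\bar c)$. Outside $J$ we have $\zeta=w_0(\phi_1\circ\theta)+\bar w(\phi_2\circ\theta)$. On $J$ the function $\zeta=g(\theta,\bar y)$ is bounded. On each $I_t$, $t\in A$, it is the derivative of $\bar y$ and has integral $\bar\mu(\{t\})\phi_2(t)$. So $\zeta$ is integrable, and (2.1), (2.2) and (3.2) give, for any $t\in[0,1]$ and $s\in I_t$,

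$$\int_0^s\zeta=\int_{\theta^{-1}([0,t))}\zeta+\int_{s_t^-}^s\zeta=[\bar x(t^-)-\bar x(0)]+[\bar y(s)-\bar x(t^-)]=\bar y(s)-\bar y(0).$$

Thus $\bar y$ is absolutely continuous and solves (5.1).

*Step 2. Every process $(y,v,w)$ for (5.1) yields an impulsive process with the same endpoints.*

After a change on a null set, $(v,w)$ is Borel and lies in $\Omega_s$ for every $s$. Then $u:=v\circ\eta$ is Borel, $u(t)\in U_t$ for all $t$, and $u\circ\theta=v$ outside $J$. Apply Proposition 3.2 with $\zeta_1=f(\theta,y,v)$ and $\zeta_2=g(\theta,y)$. It shows that $(y\circ\eta,u,\mu_w)$ is a process. Its endpoints are $y(0)$ and $y(S)$.

*Step 3. If $q$ is an adjoint arc for $(\bar y,\bar c)$, then $p:=q\circ\eta$ is a costate.*

By (5.2) and the sum rule, $-\dot q\in w_0P_1+\bar wP_2$ a.e., where

$$P_1:=q\cdot\operatorname{co}\partial_xf(\theta,\bar y,\bar v),\qquad P_2:=q\cdot\operatorname{co}\partial_xg(\theta,\bar y).$$

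The support functions of $P_1(s)$ and $P_2(s)$ are Borel in $s$, since the upper limits defining them can be taken over rational increments. So $P_1$ and $P_2$ have Borel graphs. By Aumann's selection theorem [13, Chapter 2], a Borel set whose sections are almost all nonempty has a measurable selection. This provides Borel functions $\pi_1,\pi_2$ with

$$\pi_1\in P_1,\qquad \pi_2\in P_2,\qquad -\dot q=w_0\pi_1+\bar w\pi_2\qquad\text{a.e.},$$

and we may take $|\pi_2|\le K_g\|q\|_\infty$ everywhere. Condition (a) now follows from Proposition 3.2 with $w=\bar w$ and

$$z=(\bar y,q),\qquad \zeta_1=(f(\theta,\bar y,\bar v),-\pi_1),\qquad \zeta_2=(g(\theta,\bar y),-\pi_2).$$

The maximization in (5.3) separates in $v$ and $w$. For a.e. $s$ with $w_0(s)>0$, the point $\bar v(s)$ maximizes $q(s)\cdot f(\theta(s),\bar y(s),\cdot)$ over $U_{\theta(s)}$. Since $\mu_{w_0}=\ell$, Lemma 2.1 gives (b).

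Next consider the continuous function

$$\kappa(s):=q(s)\cdot g(\theta(s),\bar y(s)).$$

For a.e. $s$, the number $\bar w(s)\in[0,1]$ maximizes $w\mapsto w\kappa(s)$ over $[\bar w(s)/2,2]$. It is never the right endpoint of this interval, and it is an interior point when it is positive. Hence $\kappa\le0$ a.e., and $\kappa=0$ a.e. on $\{\bar w>0\}$. By continuity,

$$\kappa\le0\ \text{ on }[0,S],\qquad \kappa=0\ \text{ on } I_t\ \text{ for each } t\in A.$$

Since $p(t)\cdot g(t,\bar x(t))=\kappa(\eta(t))$, this gives the inequality in (c), and equality at the atoms. Lemma 2.1, applied to $\bar w$, gives equality at $\bar\mu$-almost every other point.

Finally, $(w_0,\bar w)=(0,1)$ on $J$. So (d) holds with

$$(\xi_t,\alpha_t)(\sigma):=(\bar y,q)\big(s_t^-+\sigma\bar\mu(\{t\})\big),\qquad \sigma\in[0,1].$$

*Step 4. Conclusion.*

In the setting of Theorem 4.2, Steps 1 and 2 show that $(\bar y,\bar c)$ is a minimizer as in Proposition 5.1(i). Take the resulting $q$ and $\lambda$. By Step 3, $p=q\circ\eta$ is a costate. The transversality condition carries over because $p(0)=q(0)$ and $p(1)=q(S)$. If $\lambda=0$, then $q\not\equiv0$. Since $|\dot q|\le K|q|$, the arc $q$ then has no zeros, and $\|p\|_{L^\infty}\ge\min|q|>0$.

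In the setting of Theorem 4.1, Step 2 gives $R\subset\mathcal R_{\psi,D}$. Therefore $\psi(\bar y(S))=\psi(\bar x(1))$ is not interior to $R$. Proposition 5.1(ii) and Step 3 supply $d$ and $p$. ∎

## 6. Boundary processes of conventional systems

We deduce Proposition 5.1(ii) from part (i). The argument is Clarke's [2, section 5.1] and involves only ordinary differential equations. It is not needed for Theorem 4.2. It uses Ekeland's principle [5] in the following form. If $\Psi\ge0$ is continuous on a complete metric space $(W,\rho)$ and $\Psi(\omega)\le\epsilon^2$, then some $\omega'$ with $\rho(\omega,\omega')\le\epsilon$ minimizes $\Psi+\epsilon\rho(\cdot,\omega')$.

Take all controls to be Borel. For $j=1,2,\dots$, put

$$\Omega_s^j:=\{c\in\Omega_s:\ |\Phi(s,\bar y(s),c)-\Phi(s,\bar y(s),\bar c(s))|\le j\}.$$

Let $W_j$ consist of the pairs $(b,c)$ with $b\in D$ and $c(s)\in\Omega_s^j$ a.e. It is complete for the metric $\rho:=|b-b'|+\ell\{c\ne c'\}$, since a rapidly Cauchy sequence of controls is eventually constant at almost every point. Each pair determines a unique trajectory $y$ with $y(0)=b$. For two such trajectories, Gronwall's lemma gives

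$$\|y'-y\|_\infty\le \exp(\|K\|_{L^1})\Big(|b'-b|+\int_{\{c\ne c'\}}\big(2j+2K\|y-\bar y\|_\infty\big)\,ds\Big).\tag{6.1}$$

So $y$ depends continuously on $(b,c)\in W_j$.

Choose $\gamma_j\notin R$ with $|\gamma_j-\psi(\bar y(S))|\le j^{-4}$. Ekeland's principle gives a pair $(b_j,c_j)$, within distance $j^{-2}$ of $(\bar y(0),\bar c)$, that minimizes

$$|\psi(y(S))-\gamma_j|+j^{-2}\Big(|y(0)-b_j|+\int_0^S\mathbf 1_{\{c\ne c_j\}}\,ds\Big)$$

over $W_j$. Its trajectory $y_j$ tends uniformly to $\bar y$, by (6.1) with $y=\bar y$. By the Borel–Cantelli lemma, for a.e. $s$ we have $c_j(s)=\bar c(s)$ for all large $j$.

Apply part (i), treating the integral as an additional state. The right endpoint is free, so $\lambda\ne0$ and we may take $\lambda=1$. Since $\gamma_j\notin R$, the vector $\psi(y_j(S))-\gamma_j$ is nonzero. Let $d_j$ be its normalization. The function $|\psi-\gamma_j|-d_j\cdot\psi$ has strict derivative zero at $y_j(S)$. We therefore obtain arcs $q_j$ satisfying

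$$\operatorname{dist}(q_j(0),N_D(b_j))\le j^{-2},\qquad -q_j(S)\in\partial(d_j\cdot\psi)(y_j(S)),\tag{6.2}$$

and, a.e.,

$$-\dot q_j\in q_j\cdot\operatorname{co}\partial_y\Phi(s,y_j,c_j),\qquad q_j\cdot\Phi(s,y_j,c)\le q_j\cdot\Phi(s,y_j,c_j)+j^{-2}\quad\forall\,c\in\Omega_s^j.\tag{6.3}$$

The vectors $q_j(S)$ are bounded and $|\dot q_j|\le K|q_j|$. Hence $|\dot q_j|\le MK$ for some constant $M$. Along a subsequence, $d_j$ tends to a unit vector $d$, and $q_j$ tends uniformly to some $q\in AC$. The endpoint conditions follow from (6.2), the sum rule and the closed graph properties. Every $c\in\Omega_s$ lies in $\Omega_s^j$ for large $j$, so the inequality in (6.3) gives (5.3).

It remains to prove (5.2). Denote its right side by $Q(s)$. For a.e. $s$, every cluster point of $-\dot q_j(s)$ lies in $Q(s)$, by (6.3) and the closed graph property. Fix $e\in\mathbb Q^n$. Fatou's lemma, applied on every subinterval of $[0,S]$, gives

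$$-\dot q(s)\cdot e\le\limsup_j\,(-\dot q_j(s)\cdot e)\le\max_{\pi\in Q(s)}\pi\cdot e\qquad\text{a.e.}$$

As $Q(s)$ is compact and convex and $\mathbb Q^n$ is countable and dense, (5.2) follows. ∎
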